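# An elementary proof of fractional moment preservation in deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gürbüzbalaban and Hu determined the variance of Gaussian weights that keeps a prescribed moment of the layer outputs constant in a deep network with ReLU, parametric ReLU or linear activation. For parametric ReLU their answer is a series of Beta functions, obtained by fractional differentiation of a moment generating function. We give a short, self-contained proof of their theorem. The series turns out to be, term by term, the expectation of a binomial series in the fraction of the squared norm that survives the activation. Each term is an integer moment of two independent chi-square variables, so no transform or fractional calculus is needed. The proof covers all slopes $a\in[0,1]$ and all orders $s>0$, whereas the original series was stated for $a>0$ and $s<2$. The same terms also give the mean and variance in the log-normal limit of the network output.

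## 1 Introduction

The scale of the initial random weights decides whether a signal fades or blows up as it crosses a deep network. Classical rules set this scale so that the mean squared norm is the same at every layer. At width $d$ they prescribe the weight variance $1/d$ for linear activation (LeCun et al., 1998) and $2/(d(1+a^2))$ for parametric ReLU with slope $a$ (He et al., 2015).

Prompted by evidence of heavy tails in stochastic gradient descent (Şimşekli et al., 2019), Gürbüzbalaban and Hu (2021), cited below as GH, asked which variance preserves a moment of order $s$ instead. Their main result gives this variance exactly at every finite width. It consists of their Theorem 1 for ReLU and their Theorem 7 for $a\in(0,1]$. To prove the latter, they express the moment as a Riemann–Liouville derivative of a moment generating function, using a theorem of Cressie and Borkent (1986). They then change variables in the resulting singular integrals, expand the integrands and integrate term by term. For both theorems, the divergence of higher moments is deduced from a separate monotonicity result, proved by implicit differentiation and log-convexity. It is natural to ask whether the series they reach has a direct explanation.

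**Contributions.** We prove both theorems in full (Theorems 1 and 3 below). Let $z$ be a standard Gaussian vector, let $\phi_a$ be the activation, and put $T=\|\phi_a(z)\|^2/\|z\|^2$. This ratio lies in $[0,1]$ and is independent of $\|z\|$. The series of GH is a constant multiple of the expectation of

$$
T^{s/2}=\sum_{j\ge0}\frac{(1-s/2)_j}{j!}\,T(1-T)^j ,
$$

where $(r)_j$ is the rising factorial. Multiplying $T(1-T)^j$ by $\|z\|^{2j+2}$ clears the denominator and leaves a polynomial in two chi-square variables. Its mean can be read off, and it gives the $j$-th weight in the formula of GH. This replaces the whole transform calculation, needs no separate convention at $s=2$, and remains valid for $s>2$. One use of Jensen's inequality replaces the monotonicity argument.

The entire proof is in Appendices B and C, and it uses no result of GH. As by-products, we give short derivations of the large-width expansion of the critical variance (Corollary 5) and of the constants in the log-normal limit (Theorem 6).

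**Related literature.** The reduction from many layers to one by rotational invariance goes back to Cohen and Newman (1984) for linear maps. GH adapted it to these activations and counted positive coordinates to evaluate the ReLU moment. We keep both ideas, which were already short. Related descriptions of ReLU networks appear in Hanin and Nica (2020), Noci et al. (2021) and Zavatone-Veth and Pehlevan (2021). Kogler et al. (2026) prove limit theorems for Leaky ReLU networks under more general weight distributions. In the Gaussian case they express the Lyapunov exponent as an integral involving a Laplace transform. Apart from that of GH, we know of no earlier proof of the parametric ReLU series.

Our tools are classical. Separating radius from direction and expanding binomially is a standard way to treat moments of ratios of Gaussian quadratic forms; see Smith (1989), Hillier et al. (2009) and Bao and Kan (2013) for general series of this kind. Appendix E is in the spirit of the method of mixtures of Robbins and Pitman (1949). What we add is the observation that this elementary route produces exactly the weights of GH and identifies them as probabilities.

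**Notation.** The symbols we use are collected in Appendix A.

## 2 Preliminaries and Setting

**Networks and activation functions.** Fix a width $d\ge1$, a slope $a\in[0,1]$ and an input $x^{(0)}\in\mathbb R^d$. The layer outputs are

$$
x^{(k)}=\phi_a\big(W^{(k)}x^{(k-1)}+b^{(k)}\big),\qquad k\ge1,
$$

where $\phi_a(t)=\max(t,at)$ acts on each coordinate. The choices $a=0$ and $a=1$ give ReLU and linear activation. We take $x^{(0)}\ne0$, since under the assumptions below a zero input makes every output zero.

**Gaussian initialization.** We work under the assumptions of GH:

- **(A1)** The entries of the $d\times d$ matrices $W^{(1)},W^{(2)},\dots$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.
- **(A2)** Every bias $b^{(k)}$ is zero.

For $z\sim\mathcal N(0,I_d)$ and $s>0$, define

$$
I_a(s,d):=\mathbb E\|\phi_a(z)\|^s,\qquad \bar\sigma_a(s,d):=I_a(s,d)^{-1/s}.
$$

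Both are positive and finite, because $\max(z_1,0)\le\|\phi_a(z)\|\le\|z\|$.

**Gaussian facts.** Let $N$ be the number of positive coordinates of $z$, and let

$$
P=\sum_{i:\,z_i>0}z_i^2,\qquad Q=\sum_{i:\,z_i\le0}z_i^2 .
$$

We use three textbook facts.

- **(F1)** The radius $\|z\|$ and the direction $z/\|z\|$ are independent, since the density of $z$ is radial.
- **(F2)** The signs of the $z_i$ are independent fair coin flips, independent of the $|z_i|$. Hence $\mathbb P(N=n)=p_d(n):=2^{-d}\binom dn$. Given $N=n$, the variables $P$ and $Q$ are independent with laws $\chi^2_n$ and $\chi^2_{d-n}$, where $\chi_0^2=0$.
- **(F3)** For $m\ge1$ and $r\ge0$, we have $\mathbb E(\chi^2_m)^r=2^r\,\Gamma(\frac m2+r)/\Gamma(\frac m2)$. For an integer $r=j$ this equals $2^j(\frac m2)_j$, a form that also holds when $m=0$.

## 3 ReLU Activation

Each layer multiplies the $s$-th moment by the same factor, so its behavior in depth depends on whether that factor is below, at or above one. For ReLU the factor is a finite sum. The following is Theorem 1 of GH, proved in Appendix B.

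**Theorem 1 (Critical variance for ReLU).** *Assume (A1)–(A2), and let $a=0$ and $s>0$. For every $k\ge0$,*

$$
\mathbb E\|x^{(k)}\|^s=\|x^{(0)}\|^s\big(\sigma^sI_a(s,d)\big)^k, \tag{3.1}
$$

*and*

$$
I_0(s,d)=2^{s/2}\sum_{n=1}^dp_d(n)\,\frac{\Gamma(\frac n2+\frac s2)}{\Gamma(\frac n2)}. \tag{3.2}
$$

*The following regimes occur.*

- *(i) At $\sigma=\bar\sigma_a(s,d)$, the moment $\mathbb E\|x^{(k)}\|^s$ equals $\|x^{(0)}\|^s$ for all $k$, and every moment of order $p>s$ tends to infinity exponentially in $k$.*
- *(ii) For $\sigma<\bar\sigma_a(s,d)$, the $s$-th moment tends to zero exponentially in $k$.*
- *(iii) For $\sigma>\bar\sigma_a(s,d)$, the $s$-th moment tends to infinity exponentially in $k$.*

GH include an $n=0$ term in (3.2), which vanishes because $1/\Gamma(0)=0$.

**Remark 2 (Unequal widths).** The proof treats one layer at a time. If layer $k$ has $d_k$ outputs and weight variance $\sigma_k^2$, the same argument shows that it multiplies the $s$-th moment by $\sigma_k^sI_a(s,d_k)$.

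## 4 Parametric ReLU, Randomized Leaky ReLU and Linear Activations

For a positive slope, the negative coordinates also contribute to the norm. For $j\ge0$ and $0\le n\le d$, GH introduce the nonnegative weights

$$
w_{j,n}=\frac{(1-a^2)^j}{2}\left[n\binom{\frac{d-n}2+j-1}{j}+a^2(d-n)\binom{\frac{d-n}2+j}{j}\right]. \tag{4.1}
$$

The next result, proved in Appendix C, contains their Theorem 7, which is the case $a\in(0,1]$, $s\in(0,2]$.

**Theorem 3 (Critical variance for every slope).** *Assume (A1)–(A2), and let $a\in[0,1]$ and $s>0$. Then (3.1) and statements (i)–(iii) of Theorem 1 hold, and*

$$
I_a(s,d)=2^{s/2}\sum_{n=0}^dp_d(n)\sum_{j=0}^\infty w_{j,n}\,\frac{(1-\frac s2)_j\,\Gamma(\frac d2+\frac s2)}{\Gamma(\frac d2+j+1)}, \tag{4.2}
$$

*where the series converge absolutely. In particular, $I_a(2,d)=(1+a^2)\,d/2$, and for $0<s<2$,*

$$
I_a(s,d)=\frac{2^{s/2}}{\Gamma(1-\frac s2)}\sum_{n=0}^dp_d(n)\sum_{j=0}^\infty w_{j,n}\,\mathrm B\Big(j+1-\frac s2,\ \frac d2+\frac s2\Big). \tag{4.3}
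$$

When $s$ is an even integer, (4.2) terminates after the term $j=s/2-1$. The case $s=2$ returns the two classical rules of Section 1.

**Remark 4 (Random slopes).** Suppose each layer draws one slope from a fixed law on $[0,1]$, independently of everything else. The factor per layer is then $\sigma^s$ times the average of $I_a(s,d)$ over $a$. The terms of (4.2) with $j\ge s/2$ share one sign, so this average is obtained by replacing each $w_{j,n}$ with its mean.

The dependence of the critical variance on the parameters is easiest to read from its definition. The next statement, proved in Appendix D, gives the monotonicity in Corollary 9 of GH. It also gives one expansion for all slopes, where their Corollaries 4 and 10 treat $a=0$, $a=1$ and small $a$ separately.

**Corollary 5 (Monotonicity and large width).** *The threshold $\bar\sigma_a(s,d)$ is strictly decreasing in each of $a$, $s$ and $d$. For fixed $s\in(0,2]$, uniformly in $a\in[0,1]$, as $d\to\infty$,*

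$$
\bar\sigma_a^2(s,d)=\frac{2}{(1+a^2)d}+\frac{(2-s)\,v_a}{2(1+a^2)d^2}+O(d^{-3}),\qquad v_a=\frac{5-2a^2+5a^4}{(1+a^2)^2}.
$$

The constant $v_a$ also appears in the expansion of the Lyapunov exponent by Kogler et al. (2026).

Finally, the weights (4.1) have a probabilistic meaning. Appendix C shows that

$$
\pi_j:=\mathbb E\big[T(1-T)^j\big]=\mathrm B\Big(j+1,\frac d2\Big)\sum_{n=0}^dp_d(n)\,w_{j,n}. \tag{4.4}
$$

For $a>0$, therefore, $(\pi_j)$ is the law of the number $J$ of failures before the first success, in trials whose common success probability is $T$. This yields Theorem 11 of GH without differentiating any series, as we show in Appendix E.

**Theorem 6 (Log-normal limit).** *Assume (A1)–(A2), let $a\in(0,1]$, and let $\mathbb P(J=j)=\pi_j$. Then $k^{-1}\log\|x^{(k)}\|\to\mu_a(\sigma)$ almost surely, and $k^{-1/2}\big(\log\|x^{(k)}\|-k\mu_a(\sigma)\big)$ converges in law to $\mathcal N(0,\tau_a^2)$, where*

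$$
\begin{aligned}
\mu_a(\sigma)&=\log\sigma+\tfrac12\Big[\log2+\psi_0(\tfrac d2)+\psi_0(1)-\mathbb E\,\psi_0(J+1)\Big],\\
\tau_a^2&=\tfrac14\Big[\psi_1(\tfrac d2)-\psi_1(1)+\mathbb E\,\psi_1(J+1)+\operatorname{var}\psi_0(J+1)\Big].
\end{aligned}
$$

## 5 Conclusion

The moment-preserving variance of GH can be derived from the independence of a Gaussian vector's radius and direction, chi-square moments and one binomial series. The derivation explains their weights as a mixture of geometric probabilities and extends their formula to all positive orders. We have not revisited their results on dropout and added noise, or their experiments.

## A Notation

The norm $\|\cdot\|$ is Euclidean, and $I_d$ is the identity matrix. For real $r$ and an integer $j\ge0$, we write $(r)_j=r(r+1)\cdots(r+j-1)$, with $(r)_0=1$. Binomial coefficients with real upper entry satisfy $\binom{r+j-1}{j}=(r)_j/j!$. We set $0^0=1$. The Beta function is $\mathrm B(x,y)=\Gamma(x)\Gamma(y)/\Gamma(x+y)$. The digamma and trigamma functions are $\psi_0=(\log\Gamma)'$ and $\psi_1=\psi_0'$.

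## B Proof of Theorem 1

*Proof.* Until the last sentence, $a\in[0,1]$ is arbitrary.

For a fixed vector $x$, the vector $W^{(k)}x$ has the law of $\sigma\|x\|z$. Moreover $\phi_a(cy)=c\,\phi_a(y)$ for $c\ge0$, and $W^{(k)}$ is independent of $x^{(k-1)}$. Hence

$$
\mathbb E\big[\|x^{(k)}\|^s\,\big|\,x^{(k-1)}\big]=\sigma^sI_a(s,d)\,\|x^{(k-1)}\|^s,
$$

and (3.1) follows by induction.

Thus the $s$-th moments form a geometric sequence with ratio $(\sigma/\bar\sigma_a(s,d))^s$. This proves (ii), (iii) and the first claim of (i). If $p>s$, then $t\mapsto t^{p/s}$ is strictly convex. Since $\|\phi_a(z)\|$ is not almost surely constant, Jensen's inequality gives

$$
I_a(p,d)>I_a(s,d)^{p/s},\qquad\text{that is,}\qquad\bar\sigma_a(p,d)<\bar\sigma_a(s,d). \tag{B.1}
$$

The second claim of (i) is therefore (iii) at order $p$.

For $a=0$ we have $\|\phi_0(z)\|^2=P$, so (F2) and (F3) give (3.2). ∎

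## C Proof of Theorem 3

*Proof.* By Appendix B, only the formulas for $I_a(s,d)$ remain. Put $\alpha=s/2$, $S=\|z\|^2=P+Q$ and $T=\|\phi_a(z)\|^2/S\in[0,1]$. Then

$$
ST=P+a^2Q,\qquad S(1-T)=(1-a^2)Q.
$$

The ratio $T$ depends only on the direction of $z$, so it is independent of $S$ by (F1). Consequently,

$$
I_a(s,d)=\mathbb E[S^\alpha]\;\mathbb E[T^\alpha],\qquad
\mathbb E[S^{j+1}]\;\mathbb E\big[T(1-T)^j\big]=(1-a^2)^j\,\mathbb E\big[(P+a^2Q)Q^j\big]. \tag{C.1}
$$

Given $N=n$, with $m=d-n$, facts (F2) and (F3) show that the last expression has conditional value

$$
(1-a^2)^j\Big[n\,2^j\big(\tfrac m2\big)_j+a^2\,m\,2^j\big(\tfrac m2+1\big)_j\Big]=2^{j+1}j!\;w_{j,n}.
$$

Average over $n$ and divide by $\mathbb E[S^{j+1}]=2^{j+1}\Gamma(\frac d2+j+1)/\Gamma(\frac d2)$. This gives

$$
\pi_j=\mathbb E\big[T(1-T)^j\big]=\frac{j!\,\Gamma(\frac d2)}{\Gamma(\frac d2+j+1)}\sum_{n=0}^dp_d(n)\,w_{j,n}, \tag{C.2}
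$$

which is (4.4).

Next, the binomial series for $(1-(1-T))^{\alpha-1}$, multiplied by $T$, reads

$$
T^\alpha=\sum_{j\ge0}\frac{(1-\alpha)_j}{j!}\,T(1-T)^j .
$$

This also holds at $T=0$, where both sides vanish. The terms with $j\ge\alpha$ share one sign, and for $s\le2$ all terms are nonnegative. By monotone convergence we may take expectations term by term, and the resulting series converges absolutely. With (C.1) and (F3), we obtain

$$
I_a(s,d)=2^\alpha\,\frac{\Gamma(\frac d2+\alpha)}{\Gamma(\frac d2)}\sum_{j\ge0}\frac{(1-\alpha)_j}{j!}\,\pi_j .
$$

Substituting (C.2) gives (4.2); the two sums may be exchanged because $w_{j,n}\ge0$.

For $s<2$, writing $(1-\alpha)_j=\Gamma(j+1-\alpha)/\Gamma(1-\alpha)$ turns (4.2) into (4.3). For $s=2$ only $j=0$ contributes, and (4.2) equals $\mathbb E[N+a^2(d-N)]=(1+a^2)d/2$. ∎

## D Proof of Corollary 5

*Proof.* Monotonicity in $s$ is (B.1). Raising $a$, or appending a coordinate to $z$, never decreases $\|\phi_a(z)\|$ and increases it with positive probability. This gives monotonicity in $a$ and $d$.

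For the expansion, let $\alpha=s/2$ and $c=\mathbb E\phi_a(z_1)^2=(1+a^2)/2$. The variables $\xi_i=\phi_a(z_i)^2/c-1$ are i.i.d. and centered, with $|\xi_i|\le1+2z_i^2$. Their variance is $v_a$, because $\mathbb E\phi_a(z_1)^4=3(1+a^4)/2$. Their average $\Delta\ge-1$ therefore satisfies $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=v_a/d$, while $\mathbb E\Delta^3$ and $\mathbb E\Delta^4$ are $O(d^{-2})$ uniformly in $a$.

There is a constant $C_s$ such that

$$
\Big|(1+x)^\alpha-\sum_{i=0}^3\binom\alpha i x^i\Big|\le C_sx^4\qquad\text{for all }x\ge-1 .
$$

For $|x|\le\frac12$ this is Taylor's theorem. Elsewhere the left side divided by $x^4$ is continuous and tends to zero at infinity. Hence

$$
I_a(s,d)=(cd)^\alpha\,\mathbb E(1+\Delta)^\alpha=(cd)^\alpha\Big(1+\frac{\alpha(\alpha-1)v_a}{2d}+O(d^{-2})\Big).
$$

Raising this to the power $-1/\alpha$ proves the claim. ∎

## E Proof of Theorem 6

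*Proof.* Since $a>0$, almost surely no $x^{(k)}$ vanishes. As in Appendix B, the conditional law of $\|x^{(k)}\|^2/\|x^{(k-1)}\|^2$ given the earlier layers is always that of $\sigma^2ST$. So $\log\|x^{(k)}\|$ is a random walk whose steps are distributed as $\log\sigma+\frac12\log S+\frac12\log T$, with $S$ and $T$ independent.

The logarithm of a gamma variable of shape $r$ and scale one has mean $\psi_0(r)$ and variance $\psi_1(r)$. Thus $\log S$ has mean $\log2+\psi_0(\frac d2)$ and variance $\psi_1(\frac d2)$. The variable $\log T$ is bounded, since $a^2\le T\le1$. The strong law of large numbers and the central limit theorem therefore apply. It remains to find the mean and variance of $\log T$.

Let $\mathcal E$ be a standard exponential variable independent of $T$. The density of $\mathcal E/T$ at $x>0$ is

$$
\mathbb E\big[Te^{-Tx}\big]=e^{-x}\,\mathbb E\big[Te^{(1-T)x}\big]=\sum_{j\ge0}\pi_j\,\frac{x^je^{-x}}{j!}.
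$$

So $\mathcal E/T$ has the law of a gamma variable with random shape $J+1$. Computing the mean and variance of the square-integrable variable $\log(\mathcal E/T)$ in both descriptions gives

$$
\psi_0(1)-\mathbb E\log T=\mathbb E\,\psi_0(J+1),\qquad
\psi_1(1)+\operatorname{var}\log T=\mathbb E\,\psi_1(J+1)+\operatorname{var}\psi_0(J+1).
$$

Substituting into the mean and variance of one step yields $\mu_a(\sigma)$ and $\tau_a^2$. ∎
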